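# When Logits Are Hidden: Evolving Drafts from Verdicts Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Draft models for speculative decoding can be improved online from verification feedback. Existing guarantees either read the target model's logits or treat each drafter as a bandit arm, at a cost polynomial in the number $M$ of drafters. We ask what can be learned from the *verdict* alone: whether the draft token was accepted, and which token replaced it. We show that verdicts are almost as valuable as logits. Over $T$ tokens, the minimax regret in rejections is
$$\Theta\Big(\sqrt{T\,\ln M\,\big(1+\ln\min\{M,\,T/\ln M\}\big)}\Big),$$
compared with $\Theta(\sqrt{T\ln M})$ from logits and $\Theta(T)$ from the output text alone. The upper bound needs no realizability or independence assumption, and depends on neither the vocabulary size nor the draft length. It is attained by drafting from a random blend of the drafters. Blending is necessary: if one drafter must be selected for each token, the minimax regret is $\min\{\sqrt{MT},\,T^{3/5}(\ln M)^{2/5}\}$ up to powers of $\ln T$.

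## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) lets a small model propose tokens that a large model checks in parallel. Its speed depends on how rarely the proposals are rejected. The OnlineSpec framework of Qian et al. (2026) treats these checks as feedback for an online learner and bounds the acceleration rate by the learner's regret.

That feedback has three parts: the committed token, the accept/reject decision, and the target's next-token distribution. The drafter always sees the first two. The third is a vector as long as the vocabulary, and a remote or proprietary verifier may not return it.

Existing analyses suggest that this vector is essential. With it, HedgeSpec (Liu et al., 2026) competes with $M$ drafters at a cost logarithmic in $M$. Bandit methods observe only the performance of the chosen drafter and pay polynomially in $M$ (Hou et al., 2025; Kim et al., 2026). Qian et al. also propose bandit algorithms for this case, as future work. This raises the question:

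> *How much does an evolving drafter lose if it never sees the target's logits?*

We determine the answer up to a universal constant. Put $\Lambda=1+\ln\min\{M,T/\ln M\}$.

| Feedback | Allowed draft | Minimax regret | Source |
|---|---|---|---|
| Logits | any | $\Theta(\sqrt{T\ln M})$ | classical |
| Verdicts | any (mixtures suffice) | $\Theta(\sqrt{T\Lambda\ln M})$ | Theorem 1 |
| Verdicts | one drafter of the pool | $\widetilde\Theta(\min\{\sqrt{MT},T^{3/5}(\ln M)^{2/5}\})$ | Theorem 3 |
| Output text | any | $\Theta(T)$ | Proposition 1 |

The key observation is that the correction token splits the problem by coordinates. If the draft distribution is $q$ and the target is $p$, the event "rejected and replaced by $y$" has probability $(p(y)-q(y))_+$. This is a convex function of the single number $q(y)$. A verification therefore runs one scalar convex bandit problem per token, and the noise levels of these problems sum to at most one. One random mixture of the drafters explores all of them at once, through a modification of the kernel method of Bubeck et al. (2017).

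**Organization.** Section 2 defines the problem and states the minimax rate and its consequence for acceleration. Section 3 gives the algorithms, and Section 4 concludes. Related work and all proofs are in the appendix.

## 2 A Minimax View of Verification Feedback

### 2.1 Problem Formulation

Fix a finite vocabulary and a pool of $M\ge2$ drafters. At each position $t=1,\dots,T$:

- *Advice.* The environment chooses a target distribution $p_t$ and draft distributions $q_t^1,\dots,q_t^M$, which may depend on the past. The learner sees only the latter.
- *Draft.* The learner chooses a distribution $q_t$, possibly at random, and a token $X_t\sim q_t$ is drawn.
- *Verification.* With probability $\min\{1,p_t(X_t)/q_t(X_t)\}$ the verifier sets $B_t=0$ and $Y_t=X_t$. Otherwise it sets $B_t=1$ and draws $Y_t$ proportionally to $(p_t-q_t)_+$.

The learner observes the **verdict** $(X_t,B_t,Y_t)$. Since $B_t=\mathbf 1\{X_t\ne Y_t\}$, this is only its own draft and the committed text. Given $p_t$ and $q_t$, we have $Y_t\sim p_t$ and
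$$\Pr(B_t=1,\,Y_t=y)=(p_t(y)-q_t(y))_+,\qquad \Pr(B_t=1)=\mathrm{TV}(p_t,q_t).\tag{1}$$
The regret is the expected excess number of rejections,
$$\mathrm{Reg}_T=\max_{i\in[M]}\ \mathbb E\sum_{t=1}^T\big(\mathrm{TV}(p_t,q_t)-\mathrm{TV}(p_t,q_t^i)\big).$$
Let $\mathcal R(T,M)$ be its minimax value, with the worst case taken over vocabularies and environments. Let $\mathcal R_{\rm sel}(T,M)$ be the value for learners restricted to $q_t\in\{q_t^1,\dots,q_t^M\}$.

Throughout, $c$ and $C$ are positive universal constants. We assume $T\ge\ln M$, since otherwise both values are $\Theta(T)$ (Appendix B.4).

### 2.2 What a Verdict Is Worth

The committed token gives an unbiased estimate of every drafter's cross-entropy. Even so, it cannot support a regret bound for rejections.

**Proposition 1 (Text Alone).** *A learner that observes only the advice and the tokens $Y_t$ has worst-case regret at least $T/12$, even with two drafters and two tokens.*

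Adding the accept/reject decision restores nearly the full-information rate.

**Theorem 1 (Minimax Regret).** *For all $M\ge2$ and $T\ge\ln M$,*
$$c\sqrt{T\Lambda\ln M}\ \le\ \mathcal R(T,M)\ \le\ C\sqrt{T\Lambda\ln M}.$$
*The lower bound holds with two tokens.*

Hiding the logits thus costs a factor of order exactly $\sqrt\Lambda$. For $T\ge M\ln M$, the regret changes from $\sqrt{T\ln M}$ to $\sqrt T\ln M$.

We next return to actual decoding. There each target call checks $k$ draft tokens and adds a bonus token if all are accepted. Call a learner *rejection-driven* if it computes a mixture of the advice from a state and fresh randomness, and changes the state only upon rejection. Both algorithms in Section 3 have this form.

As in Qian et al. (2026), let $\alpha$ be the cost of drafting one token relative to one target call. The acceleration rate for $T$ tokens is $\gamma=T/((\alpha k+1)\,\mathbb E[\text{calls}])$. Define
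$$\rho^\star=\min_i\frac1T\,\mathbb E\sum_{t=1}^T\mathrm{TV}\big(p(\cdot\mid Y_{<t}),\,q^i(\cdot\mid Y_{<t})\big).$$
The text $Y$ has the target's law, so $\rho^\star$ does not depend on the learner.

**Theorem 2 (Acceleration Rate).** *Suppose a rejection-driven learner has regret at most $R$ in every environment. For every draft length $k$, it makes at most $T\rho^\star+R$ expected rejections among the first $T$ tokens, and*
$$\gamma\ \ge\ \frac{k+1}{(\alpha k+1)\big(1+k\rho^\star+(kR+k+1)/T\big)}.$$

**Remark 1 (Verdicts Are Never Late).** A draft token matters only if all earlier tokens in its block are accepted. The drafter can therefore assume those verdicts in advance. HedgeSpec must wait for logits, and its bound on rejection regret is $O(\sqrt{kT\ln M})$. Theorems 1 and 2 replace $k$ by $\Lambda$ while using less feedback.

**Remark 2 (Comparison with OnlineSpec).** Theorem 1 of Qian et al. (2026) uses identically distributed positions within a block and comparators that match the target exactly. Theorem 2 uses neither. The capacity gap of the pool appears as $\rho^\star$.

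## 3 Learning from Verdicts with Instantiations

### 3.1 Online Update with Blending

The learner keeps weights $w$ on the pool. It starts from the weighted mean $\mu$ and moves a random distance toward a random drafter. It then adds a small *dither* $\zeta$, built from the same drafters, so that those very close to $\mu$ share their observations.

Let $\Psi_0(w)=\sum_iw_i\ln w_i$, and let $\Psi_\beta(w)=-\sum_iw_i^{1-\beta}/(\beta(1-\beta))$ for $0<\beta<1$. We use two parameter settings:

- *Small pool:* $\beta=1/(3\ln M)$ and $\eta=1/(2\sqrt T)$.
- *Large pool:* $\beta=0$, $n=\lceil\sqrt{T/\ln M}\,\rceil$ and $\eta=\sqrt{\ln M/(T(7+2\ln n))}$.

**Algorithm 1 (Verdict-Blend).** Start with $L=0\in\mathbb R^M$. Below, $U$, $U'$ and all $\xi_j$ are fresh independent uniform variables on $[0,\frac12]$. At each position:

1. Let $w$ minimize $\eta\langle w,L\rangle+\Psi_\beta(w)$ over the simplex. Put $\mu=\sum_iw_iq^i$ and $d^i=q^i-\mu$.
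2. For a small pool, put $\zeta=\sum_jw_j\xi_jd^j$. For a large pool, draw $J_1,\dots,J_n\sim w$ independently and put $\zeta=\frac1n\sum_j\xi_jd^{J_j}$.
3. Draw $I\sim w$ independently and draft from
$$q=\mu+Ud^I+U'\zeta .$$
4. If the draft is accepted, put $\hat\ell=0$. If it is replaced by $y$, let $K_i^y$ be the density of $Ud^i(y)+U'\zeta(y)$ given $\zeta$, and put
$$\hat\ell_i=\frac{K_i^y(u)}{\sum_jw_jK_j^y(u)},\qquad u=q(y)-\mu(y).$$
5. Set $L\leftarrow L+\hat\ell$.

Densities are taken with respect to Lebesgue measure plus a unit atom at $0$. If $d^i(y)=\zeta(y)=0$, then $K_i^y=\mathbf 1_{\{0\}}$. Otherwise $K_i^y$ is an explicit trapezoid or rectangle, with its value at $0$ set to zero.

The draft $q$ is always a convex combination of the advice. The loss estimate uses the drafters' probabilities of a single token.

**Lemma 1 (Regret of Verdict-Blend).** *The small-pool setting has $\mathrm{Reg}_T\le56\sqrt T\ln M$. The large-pool setting has*
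$$\mathrm{Reg}_T\le8\sqrt{T(7+2\ln n)\ln M}+4\sqrt{T\ln M}.$$

Choosing the better setting gives the upper bound of Theorem 1.

### 3.2 Online Update with Selection

Earlier multi-drafter methods select one drafter at a time. With logits, this restriction does not change the minimax rate. With verdicts, it does.

**Theorem 3 (Price of Selection).** *For all $M\ge2$ and $T\ge\ln M$,*
$$c\min\{\sqrt{MT},\,T^{3/5}\}\ \le\ \mathcal R_{\rm sel}(T,M)\ \le\ C\min\{\sqrt{MT},\ T^{3/5}(\ln M)^{2/5}\ln^{4/5}(eT)\}.$$
*If $M\ge T^{1/4}$, then also $\mathcal R_{\rm sel}(T,M)\ge c\,T^{3/5}(\ln M)^{2/5}$.*

Among selection rules, a standard bandit algorithm is therefore optimal up to $M\approx T^{1/5}$. Beyond that point, further drafters cost only logarithmic factors.

The algorithm for large pools, *Verdict-Select*, is defined in Appendix B.5. It sorts the drafters by the probability they give to the correction token. It then estimates each drafter's loss by linear extrapolation from its neighbors in this order. Convexity ensures that the extrapolation never overestimates in expectation. Using about $m$ groups of neighbors costs $m^{-2}$ in bias and about $m$ in variance, which gives the exponent $3/5$.

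### 3.3 Online Update with Drifting Comparators

Logarithmic dependence on $M$ also gives a bound on dynamic regret, the measure used by OnlineSpec.

**Corollary 1.** *Let drafters $q_\theta$ be indexed by a ball of radius $D$ in $\mathbb R^d$, with $\mathrm{TV}(q_\theta,q_{\theta'})\le G\|\theta-\theta'\|_2$ at every context. Given $P\ge0$, a learner using only verdicts achieves regret*
$$\widetilde O\big(\sqrt{dT}+(GdP)^{1/3}T^{2/3}\big)$$
*against every fixed sequence $\theta_1,\dots,\theta_T$ of path length at most $P$. The hidden factors are logarithmic in $T$ and $2+GD$.*

No convexity in $\theta$ is required.

## 4 Conclusion

We separated verification feedback into text, verdicts and logits, and determined the value of each for competing with a pool of drafters. Text alone gives linear regret. Verdicts come within a factor $\sqrt\Lambda$ of logits, and this factor is necessary. Reaching that rate requires blending the drafters, because selection is polynomially worse.

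## A Related Work

**Online drafting.** The closest result is HedgeSpec (Liu et al., 2026). It studies the same token-level objective and computes each drafter's loss from the target distribution. Hou et al. (2025) and Kim et al. (2026) treat drafters as arms and bound a different quantity, the stopping time regret. The mismatch between cross-entropy and acceptance for small drafters is known (Samarin et al., 2026).

**Convex bandits.** Bubeck et al. (2015) proved $\widetilde O(\sqrt T)$ regret in one dimension. Two ideas in Algorithm 1 come from Bubeck et al. (2017): sampling between an expert and the mean, and smoothing by noise that is dominated in convex order. Saha et al. (2021) applied that kernel to policies with scalar actions. Our actions are entire distributions, and a generic method on the mixture weights gives $\widetilde O(M^{3/2}\sqrt T)$ (Bakhtiari et al., 2026).

The new steps in our upper bound are the coordinatewise use of (1) and the dither that gives the exact logarithm. He and Zhang (2026, §2.3) report a result of Gao and Gao that adversarial convex bandits on an interval have minimax regret $\Theta(\sqrt{T\log T})$. A necessary logarithm is thus already known in that setting.

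**Expert advice.** Tsallis regularization goes back to Audibert and Bubeck (2009), and Kale (2014) tuned its exponent to the number of experts. Bound (9) below has the form of the rate for bandits with expert advice (Kale, 2014; Chase et al., 2025). The potential in Appendix B.5 is the one used for online ridge regression (Azoury and Warmuth, 2001), run along the sorted drafters instead of along time.

**Hypothesis selection.** From samples alone, approximation factor $2$ in total variation is optimal on large domains (Bousquet et al., 2019). Proposition 1 is a simple online counterpart. In contrast, for a fixed target and pool, averaging the drafts of Algorithm 1 gives expected error $\min_i\mathrm{TV}(p,q^i)+\varepsilon$ from $O(\varepsilon^{-2}\ln M\ln(e/\varepsilon))$ verdicts.

## B Proofs

On the vocabulary $\{0,1\}$ we identify a distribution with its probability of $1$.

### B.1 Proof of Proposition 1

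Take the constant drafters $1/3$ and $0$. In one environment, $p_t=1/3$ always. In the other, independently for each $t$, $p_t=1$ with probability $1/3$ and $p_t=0$ otherwise.

The text has the same law in both, so $s=\frac1T\sum_t\mathbb Eq_t$ is the same in both. In the first, the regret is at least $T(1/3-s)$. In the second, a draft $q$ has expected loss $(1+q)/3$, so the regret is at least $Ts/3$. One of these two quantities is at least $T/12$. ∎

### B.2 Proof of Theorem 2

Consider a position that verification reaches. All earlier tokens of its block were accepted. Hence it was drafted on the committed prefix, and from the state that immediate feedback would have produced.

Regard a bonus position as a round in which all advice equals $p_t$. Such a round outputs a sample of $p_t$, has no loss, and leaves the state unchanged. The committed positions then form an instance of the game in Section 2.1. Zeroing the losses at bonus positions can only reduce a drafter's total. The number $N$ of rejections therefore satisfies $\mathbb EN\le T\rho^\star+R$.

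Every call except possibly the last either ends in one of these rejections or yields $k+1$ tokens with no rejection. So there are at most $N+(T-N)/(k+1)+1$ calls. Substituting into the definition of $\gamma$ gives the claim. ∎

### B.3 Proof of Lemma 1

We use the standard bound for follow-the-regularized-leader (Lattimore and Szepesvári, 2020, Theorem 28.5). With $D_\Psi$ the Bregman divergence of $\Psi_\beta$, it states
$$\sum_t\langle w_t-e_i,\hat\ell_t\rangle\le\frac{\Psi_\beta(e_i)-\Psi_\beta(w_1)}\eta+\sum_ts_t,\qquad s_t=\langle w_t-w_{t+1},\hat\ell_t\rangle-\frac{D_\Psi(w_{t+1},w_t)}\eta.\tag{2}$$
All weights are positive and $\hat\ell_t\ge0$. Only coordinates whose weight decreases can contribute positively to $s_t$. Along those coordinates, the second derivative of $\Psi_\beta$ is at least $w_{t,i}^{-1-\beta}$. Hence
$$s_t\le\min\Big\{\langle w_t,\hat\ell_t\rangle,\ \frac\eta2\sum_iw_{t,i}^{1+\beta}\hat\ell_{t,i}^2\Big\}.\tag{3}$$
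Fix a round, condition on the past and on the environment's choices, and drop $t$. Write $F=\mathrm{TV}(p,\cdot)$, $f_y(x)=(p(y)-x)_+$ and $\bar K^y=\sum_jw_jK_j^y$.

**Step 1: Mean of the estimator.** Given the dither, (1) shows that the event $\{B=1,Y=y\}$ and the value $u$ have joint density $f_y(\mu(y)+u)\bar K^y(u)$. Therefore
$$\mathbb E\hat\ell_i=\mathbb E\sum_y\int f_y(\mu(y)+u)K_i^y(u)\,du=\mathbb E[F(q)\mid I=i].$$
Also $\langle w,\hat\ell\rangle=B$, whose mean is $\bar F:=\mathbb EF(q)$.

**Step 2: Comparison with the true loss.** The dither has mean zero and is independent of $(U,U',I)$. Since $F$ is convex, Jensen's inequality gives
$$\bar F\ \ge\ \mathbb EF(\mu+Ud^I)\ \ge\ \mathbb EF(\mu+\zeta)\ \ge\ F(\mu).$$
The middle inequality applies convexity to the average that defines $\zeta$. Next,
$$\mu+Ud^i+U'\zeta=Uq^i+U'(\mu+\zeta)+(1-U-U')\mu$$
is a convex combination. Thus $\mathbb E\hat\ell_i\le\frac14F(q^i)+\frac34\bar F$, that is,
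$$\bar F-F(q^i)\le4\,\mathbb E\langle w-e_i,\hat\ell\rangle.\tag{4}$$

**Step 3: Kernel bound.** Fix $y$ and put $z=\zeta(y)$. If $z\ne0$, then $K_i^y$ is at most $2/\max\{|d^i(y)|,|z|\}$ and vanishes for $|u|>\max\{|d^i(y)|,|z|\}$. Consequently
$$K_i^y(u)\le\frac2{\max\{|u|,|z|\}}.\tag{5}$$
On $\{B=1,Y=y\}$ we have $\sum_iw_i^{1+\beta}\hat\ell_i^2\le\max_i(w_i^\beta K_i^y(u))/\bar K^y(u)$. Also $f_y\le p(y)$ on $[0,1]$. So for any set $A$ determined by the dither variables,
$$\mathbb E\Big[\mathbf 1\{Y=y,\,u\in A\}\sum_iw_i^{1+\beta}\hat\ell_i^2\Big]\le p(y)\,\mathbb E\int_A\max_iw_i^\beta K_i^y(u)\,du.\tag{6}$$
Finally, if $z$ has density at most $2a/\delta$ with $a\ge1$, then
$$\mathbb E\ln_+\frac\delta{|z|}\le\int_0^\infty\min\{1,4ae^{-x}\}\,dx=1+\ln(4a).\tag{7}$$

**Step 4: Small pools.** Take $A=\mathbb R$ and $\delta=\max_jw_j|d^j(y)|$. If $\delta=0$, all kernels equal $\mathbf 1_{\{0\}}$, and the integral in (6) is at most $1$.

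Otherwise $z$ has density at most $2/\delta$. If $|u|>|z|$ and $K_i^y(u)>0$, then $|d^i(y)|\ge|u|$, so $w_i\le\min\{1,\delta/|u|\}$. By (5), the integral is at most
$$4+4\ln_+(\delta/|z|)+4/\beta.$$
By (7), its mean is at most $8+4\ln4+12\ln M\le32\ln M$.

Summing (6) over $y$ and using (3) gives $\mathbb Es_t\le16\eta\ln M$. The numerator in (2) equals $(M^\beta-1)/(\beta(1-\beta))\le3\ln M$. By (4),
$$\mathrm{Reg}_T\le4\big(3\ln M/\eta+16\eta T\ln M\big)=56\sqrt T\ln M.$$

**Step 5: Large pools.** Take $\delta=\max_{j\le n}|d^{J_j}(y)|$ and $A=[-\delta,\delta]$. Since $|z|\le\delta$, the event $u\notin A$ requires $|d^I(y)|>\delta$. The indices $I,J_1,\dots,J_n$ are exchangeable, so this has probability at most $1/(n+1)$. On this event use $s_t\le B$ from (3). Its contribution, summed over $y$, is at most $\sum_yp(y)/(n+1)=1/(n+1)$.

On $A$ use (6). If $\delta=0$, the integral is at most $1$. Otherwise it is at most $4+4\ln(\delta/|z|)$ by (5). Given the $J_j$, the variable $z$ has density at most $2n/\delta$, so by (7) the mean of the integral is at most $14+4\ln n$. Hence
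$$\mathrm{Reg}_T\le4\Big(\frac{\ln M}\eta+\eta T(7+2\ln n)+\frac T{n+1}\Big).$$
The stated choices of $n$ and $\eta$ complete the proof. ∎

### B.4 Proof of Theorem 1

Lemma 1 gives the upper bound. The lower bound uses two tools, which we also need for Theorem 3. For a law $\nu$ on $[0,1]$, put $F_\nu(s)=\mathbb E_{p\sim\nu}|p-s|$.

**Lemma 2 (Information in a Verdict).** *Suppose $\nu_0$ has mass at least $1/5$ at each of $0$ and $1$. Suppose $\nu$ has the same mean, and $F_\nu=F_{\nu_0}$ outside $[\frac14,\frac34]$. For any draft $s$, the KL divergence of the verdict under $p\sim\nu$ from the verdict under $p\sim\nu_0$ is at most $20(F_\nu(s)-F_{\nu_0}(s))^2$.*

*Proof.* The two rejection outcomes have probabilities $\frac12(F_\nu(s)\pm(s-\mathbb Ep))$. The two acceptance probabilities are obtained by subtracting these from $s$ and $1-s$. Changing the law therefore changes each of the four probabilities by $\frac12|F_\nu(s)-F_{\nu_0}(s)|$.

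Outside $[\frac14,\frac34]$ nothing changes. Inside, each outcome has probability at least $1/20$ under $\nu_0$. Bounding KL by $\chi^2$ gives the claim. ∎

Now consider environments $0,1,\dots,M$, each independent across rounds, with a common law for the advice. Given the advice and $q_t$, define two quantities:

- $r_t^i$ is the expected regret of round $t$ against drafter $i$ in environment $i$.
- $\mathrm{kl}_t^i$ is the divergence of the verdict in environment $i$ from the verdict in environment $0$.

Assume $r_t^i\ge0$ and that $\mathrm{kl}_t^i$ is bounded.

**Lemma 3 (Stopped Likelihoods).** *For any learner and any $A>1$, there are weights $0\le\omega_t^i\le A/M$, determined by the rounds before $t$, whose sum $W_t$ satisfies $\mathbb E_0W_t\le1$. They have two properties:*

1. *In some environment, the regret is at least $\sum_t\mathbb E_0\sum_i\omega_t^ir_t^i$.*
2. *Either $\mathbb E_0W_t\ge\frac12$ for all $t\le T$, or $\sum_t\mathbb E_0\sum_i\omega_t^i\,\mathrm{kl}_t^i\ge\frac12\ln A-1$.*

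*Proof.* Let $L_t^i$ be the likelihood ratio of environment $i$ to environment $0$ for the learner's view of the first $t$ rounds. Let $\tau_i$ be the first time that $L_t^i\ge A$. Put $\omega_t^i=L_{t-1}^i\mathbf 1\{\tau_i\ge t\}/M$.

Any quantity $Z$ known to the learner before the verdict at $t$ satisfies $\mathbb E_0[\omega_t^iZ]=\mathbb E_i[Z\mathbf 1\{\tau_i\ge t\}]/M$. This gives property 1 by averaging over $i$. It also gives $\mathbb E_0W_t=\frac1M\sum_i\Pr_i(\tau_i\ge t)$.

By the chain rule, the sum in property 2 equals $\frac1M\sum_i\mathbb E_i\ln L^i_{\tau_i\wedge T}$. Since $x\ln x\ge-1$, each expectation is at least $\Pr_i(\tau_i\le T)\ln A-1$. If some $\mathbb E_0W_t<\frac12$, these probabilities average more than $\frac12$. ∎

**Step 1: The classical bound.** Split time into $b=\min\{T,\lfloor\log_2M\rfloor\}$ nearly equal blocks. Include all $2^b$ drafters that are constantly $0$ or constantly $1$ on each block. Let the $p_t\in\{0,1\}$ be independent fair coins.

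Every learner has expected loss $T/2$, even if it sees $p_t$ after each round. The best drafter gains $\Omega(\sqrt{T/b})$ per block in expectation. Some fixed coin sequence therefore forces regret $\Omega(\min\{T,\sqrt{T\ln M}\})$.

This proves the theorem when $N:=\min\{M,T/\ln M\}$ is bounded. From now on, $N$ exceeds a large constant.

**Step 2: The environments.** For $d\in[0,\frac18]$, let $\nu_d$ be uniform on the five points
$$0,\quad\tfrac14,\quad\tfrac12+d,\quad\tfrac34-d,\quad1.$$
Each $\nu_d$ has mean $\frac12$ and median $\frac12+d$. Direct calculation gives, for a draft $\frac12+h$,
$$F_{\nu_0}(\tfrac12+h)-F_{\nu_d}(\tfrac12+h)=\tfrac25\big(\min\{h,\,d,\,\tfrac14-h\}\big)_+,$$
$$F_{\nu_d}(\tfrac12+h)-F_{\nu_d}(\tfrac12+d)\ge\tfrac15|h-d|.$$
Set
$$\lambda=1+\tfrac1{16}\ln N,\qquad\kappa=\sqrt{\frac{\ln M}{T\lambda}},\qquad\theta=4\kappa N^{1/16}\le4N^{-7/16}\le\tfrac18.$$
Drafter $i$ advises $\frac12+d_t^i$. The $d_t^i\in[0,\theta]$ are independent, with tail
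$$G(x)=\Pr(d_t^i>x)=\min\{\tfrac14,\kappa/x\}\quad(0\le x<\theta),\qquad G(x)=0\quad(x\ge\theta).$$
Their mean is $\int G=\kappa\lambda$.

In environment $i$, draw $p_t\sim\nu_{d_t^i}$. In environment $0$, draw $p_t\sim\nu_0$. Writing $q_t=\frac12+h_t$ and using Lemma 2,
$$r_t^i\ge\tfrac15|h_t-d_t^i|,\qquad\mathrm{kl}_t^i\le4\min\{(h_t)_+,d_t^i\}^2.$$

**Step 3: Regret and information.** Apply Lemma 3 with $A=\sqrt M$, and put
$$D_t(x)=\sum_i\omega_t^i\big(\mathbf 1\{d_t^i>x\}-G(x)\big).$$
The advice at $t$ is independent of $\omega_t$, and $\mathbb E_0\sum_i(\omega_t^i)^2\le M^{-1/2}$. Thus $\mathbb E_0|D_t(x)|\le M^{-1/4}$.

For $d\ge0$ we have
$$|h-d|=|h|+d-2\int_0^{h_+}\mathbf 1\{d>x\}\,dx,\qquad\min\{h_+,d\}^2=\int_0^{h_+}2x\,\mathbf 1\{d>x\}\,dx.$$
Sum these with weights $\omega_t^i$, using $G\le\frac14$ in the first and $xG(x)\le\kappa$ in the second. With $H=\sum_t\mathbb E_0[W_t|h_t|]$, we obtain
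$$5\sum_t\mathbb E_0\sum_i\omega_t^ir_t^i\ \ge\ \frac H2+\kappa\lambda\sum_t\mathbb E_0W_t-2T\theta M^{-1/4},\tag{8}$$
$$\sum_t\mathbb E_0\sum_i\omega_t^i\,\mathrm{kl}_t^i\ \le\ 8\kappa H+4T\theta^2M^{-1/4}\ \le\ 8\kappa H+64M^{-1/8}\ln M.$$

**Step 4: Conclusion.** Let $R=\sqrt{T\lambda\ln M}$, so that $R=T\kappa\lambda=(\ln M)/\kappa$. The subtracted term in (8) is at most $8M^{-3/16}R$.

Under the first alternative of Lemma 3, the middle term of (8) is at least $R/2$. Under the second, $8\kappa H\ge\frac18\ln M$ for large $M$, so $H\ge R/64$. In both cases the regret is $\Omega(R)$. Since $\lambda\ge\Lambda/16$, the theorem follows. ∎

### B.5 Proof of Theorem 3: Upper Bound

For the bound $C\sqrt{MT}$, select $I\sim w$ and apply (2) and (3) with $\beta=\frac12$, $\eta=T^{-1/2}$ and $\hat\ell_i=B\mathbf 1\{I=i\}/w_i$.

For the other bound, Verdict-Select runs exponential weights with rate $\eta\le1$ and selects $I\sim w$. Its estimator depends on an integer $m\ge1$.

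**Step 1: The estimator.** Fix a round and a token $y$. Write $p=p(y)$, $\mu=\sum_iw_iq^i(y)$ and $f(x)=(p-x)_+$. Partition $(0,1]$ into intervals $A_i$ of length $w_i$, in increasing order of $q^i(y)$. Let $Q=q^i(y)$ on $A_i$.

Discard the set $\{Q>m^2\mu\}$, which has length at most $m^{-2}$. Cut the rest into *cells* at the multiples of $1/m$. If $\mu>0$, also cut wherever $\lfloor\log_{1+1/m}(1+Q/\mu)\rfloor$ changes. There are at most $N=m+2m\ln(1+m^2)$ cells. Each has length at most $1/m$, and the oscillation $r$ of $Q$ on it satisfies $r\le(\mu+\min Q)/m$.

For $u$ in a cell $(u_0,u_1]$, let $\bar Q(u)$ be the mean of $Q$ over $(u,u_1]$. Put
$$g(u)=\bar Q(u)-Q(u)\in[0,r],\qquad S(u)=\int_u^{u_1}(Q(v)-\bar Q(u))^2\,dv\le r^2.$$
Then $S(u_1)=0$, and differentiating gives $S'=-g^2$ almost everywhere. For $u<v$ in the same cell, define
$$\Gamma_y(u,v)=\frac1{u_1-u+\eta}-\frac{g(u)\,(Q(v)-\bar Q(u))}{S(u)+\eta r^2},$$
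and set $\Gamma_y=0$ elsewhere. Terms with denominator $S+\eta r^2$ are read as zero if $r=0$. The estimator is
$$\hat\ell_i=\frac B{w_iw_I}\int_{A_i}\int_{A_I}\Gamma_Y(u,v)\,dv\,du,$$
with the intervals belonging to the token $Y$. It vanishes on acceptance and is at least $-1/\eta$.

**Step 2: Second moment.** The two terms of $\Gamma_y(u,\cdot)$ are orthogonal on $(u,u_1]$. Hence
$$\int\Gamma_y(u,v)^2\,dv\le\frac1{u_1-u+\eta}+\frac{g^2}{S+\eta r^2}.$$
Since $S'=-g^2$, each term integrates over a cell to at most $L_\eta:=\ln(1+1/\eta)$. By (1) and Jensen's inequality,
$$\mathbb E\sum_iw_i\hat\ell_i^2\le\sum_yp(y)\iint\Gamma_y^2\le2NL_\eta.$$

**Step 3: No loss is overestimated.** Put $\varphi_y(u)=\int\Gamma_y(u,v)f(Q(v))\,dv$. By (1), $\mathbb E\hat\ell_i=\sum_yw_i^{-1}\int_{A_i}\varphi_y$.

On $(u,u_1]$, let $\bar f$ be the mean of $f\circ Q$, and let $-\sigma$ be its least-squares slope against $Q$. Set $\sigma=0$ if $S=0$. As $f$ is nonincreasing, $\sigma\ge0$, and
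$$\varphi_y(u)=\bar f\,\frac{u_1-u}{u_1-u+\eta}+g\sigma\,\frac S{S+\eta r^2}\ \le\ \bar f+g\sigma.$$
We claim that $\bar f+g\sigma\le f(a)$, where $a=Q(u)$. For $S=0$ this is monotonicity. Otherwise, for $a\le x\le x'$, convexity gives
$$(x'-x)^2f(a)\ge(x'-x)\big[(x'-a)f(x)-(x-a)f(x')\big].$$
Both sides are symmetric in $x$ and $x'$. Average over two independent values of $Q$ on $(u,u_1]$, and divide by twice their variance. This yields the claim. Hence $\mathbb E\hat\ell_i\le\mathrm{TV}(p_t,q_t^i)$ for every $i$.

**Step 4: The average bias is small.** On a cell,
$$f(Q(u))-\varphi_y(u)=\Big[f(Q(u))-\bar f-\frac{g\sigma S}{S+\eta r^2}\Big]+\frac{\eta\bar f}{u_1-u+\eta}.$$
The last term contributes at most $p\eta NL_\eta$ over all cells. The discarded set contributes at most $p/m^2$.

The bracket vanishes on cells with $\min Q\ge p$. All other cells have $r\le(\mu+p)/m$, and they are of two kinds.

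- At most one cell has $\min Q<p<\max Q$. There the bracket is at most $r$, so it contributes at most $(\mu+p)/m^2$.
- On cells with $\max Q\le p$, the function $f$ is linear, and the bracket equals $g\eta r^2/(S+\eta r^2)$. By $S'=-g^2$, its square integrates over the cell to at most $\eta r^2$. By Cauchy–Schwarz, these cells together contribute at most
$$\frac{(\mu+p)\sqrt{\eta N}}m\le(\mu+p)(\eta N+m^{-2}).$$

Since $\mu+p$ sums to $2$ over the tokens, the learner's expected loss exceeds $\mathbb E\langle w,\hat\ell\rangle$ by at most $C(m^{-2}+\eta NL_\eta)$.

**Step 5: Tuning.** We have $e^{-x}\le1-x+x^2$ for $x\ge-1$. So exponential weights satisfies
$$\sum_t\langle w_t-e_i,\hat\ell_t\rangle\le\frac{\ln M}\eta+\eta\sum_t\sum_jw_{t,j}\hat\ell_{t,j}^2.$$
Steps 2–4 give
$$\mathrm{Reg}_T\le\frac{\ln M}\eta+CT\big(m^{-2}+\eta NL_\eta\big).$$
Put $L=\ln(eT)$. If $T\le L^2\ln M$, the claimed bound is trivial. Otherwise take $m=\lceil(T/(L^2\ln M))^{1/5}\rceil$ and $\eta=1/(m^3L^2)$. Then $NL_\eta\le CmL^2$, and the regret is at most $CT^{3/5}(L^2\ln M)^{2/5}$. ∎

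### B.6 Proof of Theorem 3: Lower Bound

We show that every integer $m$ with $2\le m\le M/220$ satisfies
$$\mathcal R_{\rm sel}(T,M)\ge c\min\Big\{\frac T{m^2},\ \sqrt{mT\ln\frac M{4m}}\Big\}.\tag{9}$$

**Step 1: The environments.** Divide $[\frac14,\frac34]$ into $m$ equal intervals with centers $c_1,\dots,c_m$. Let $\nu_0$ put mass $\frac14$ at each of $0$ and $1$. For each interval, it also puts mass $\frac1{4m}$ at each of the two endpoints.

Fix $0<\Delta\le1/(8m^2)$. Obtain $\nu_a$ by moving mass $2m\Delta$ from each endpoint of interval $a$ to its center. This preserves the mean, and
$$F_{\nu_a}(c_b)=F_{\nu_0}(c_b)-\Delta\,\mathbf 1\{a=b\}.$$
The two functions agree outside interval $a$, so Lemma 2 applies.

The vocabulary consists of $n$ pairs of tokens, where $n$ is a multiple of $m^M$. Label the pairs by vectors $g\in[m]^M$, using every vector equally often. All distributions give mass $1/n$ to each pair.

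Within a pair labeled $g$, drafter $j$ has parameter $c_{g_j}$. The target's parameter is drawn independently for each pair and each round. Its law is $\nu_{g_i}$ in environment $i$ and $\nu_0$ in environment $0$. Selecting drafter $j$ therefore gives
$$r_t^i=\Delta(1-1/m)\,\mathbf 1\{j\ne i\}.$$

**Step 2: Decoupling the two observed tokens.** Fix an environment and a selected drafter $q$. Put $a=(q-p)_+$, $b=(p-q)_+$ and $Z=\sum_xa(x)=\sum_yb(y)$. A rejection with $(X,Y)=(x,y)$ has probability $\mathbb E[a(x)b(y)/Z]$.

Replace this probability by $\mathbb Ea(x)\,\mathbb Eb(y)/\mathbb EZ$. The $\ell_1$ change in the law of the verdict is at most
$$\frac{\mathbb E\big[Z\,|Z-\mathbb EZ|\big]+\sum_{x,y}|\mathrm{Cov}(a(x),b(y))|}{\mathbb EZ}=O(n^{-1/2}).$$
Indeed, $Z$ is an average of $n$ independent variables in $[0,1]$, and $\mathbb EZ\ge\frac14$. Only $4n$ covariances can be nonzero, each of size at most $n^{-2}$.

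The replacement changes $\mathbb E_i\sum_tr_t^i$ by $O(T^2n^{-1/2})$. Taking $n$ large, it suffices to treat the modified verdicts.

For these, $X$ and $Y$ are equal on acceptance and independent given rejection. By the chain rule, their divergence is at most the divergence of $(X,B)$ plus that of $(Y,B)$. Each of these consists of a uniformly random pair followed by a binary verdict. Lemma 2 gives
$$\mathrm{kl}_t^i\le40\Delta^2\Pr_g(g_i=g_j)\le40\Delta^2\big(1/m+\mathbf 1\{i=j\}\big).$$

**Step 3: Conclusion.** Apply Lemma 3 with $A=M/(4m)\ge e^4$, so that $\omega_t^i\le1/(4m)$. The information sum is at most $50T\Delta^2/m$. Choose
$$\Delta=\min\Big\{\frac1{8m^2},\ \sqrt{\frac{m\ln A}{250\,T}}\Big\}.$$
The sum is then at most $\frac15\ln A<\frac12\ln A-1$. Hence $\mathbb E_0W_t\ge\frac12$ for all $t$. The regret is at least $T\cdot\frac\Delta2\cdot(\frac12-\frac1{4m})$, which proves (9).

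For $M$ above a large constant, the choice $m=\min\{\lfloor M/220\rfloor,\,1+\lceil T^{1/5}\rceil\}$ gives the first lower bound. If also $M\ge T^{1/4}$, take $m=1+\lceil(T/\ln M)^{1/5}\rceil\le3M^{4/5}$. Then $\ln A\ge c\ln M$, and (9) gives the second. For bounded $M$, both claims follow from Step 1 of Appendix B.4. ∎

### B.7 Proof of Corollary 1

Take an $\varepsilon$-net of the ball with at most $(1+2D/\varepsilon)^d$ points. Split a comparator sequence into pieces, starting a new piece whenever it moves more than $\varepsilon$ from the first point of the current piece. There are at most $1+P/\varepsilon$ pieces, and each lies within $2\varepsilon$ of one net point.

Use all net-valued sequences with this many pieces as the pool. Then
$$\ln M\le(1+P/\varepsilon)\big(\ln(2T)+d\ln(1+2D/\varepsilon)\big).$$
Theorem 1, or the trivial bound $T$ when $T<\ln M$, gives regret at most $2G\varepsilon T+C\sqrt{T\ln(eT)\ln M}$. Choose $\varepsilon=\max\{1/(GT),\,(dP/(G^2T))^{1/3}\}$. ∎

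## C Limitation

This work is theoretical and reports no experiments. The bounds hold in expectation, for the standard verifier with a single draft chain. Both algorithms need the probabilities of all $M$ drafters, and this cost must be included in $\alpha$. The learner in Corollary 1 is not computationally efficient.

The minimax statements concern rejections in the token-level game, and the lower bound for selection uses a very large vocabulary. Theorem 2 converts rejections into a speed guarantee, but it does not assert that the number of target calls matches that of the best drafter at a fixed $k$.
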